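# RECOVERING A NONCONVEX OPTIMAL CONTROL PROBLEM FROM ITS VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of an optimal control problem is determined by its optimal value, viewed as a function of an additive forcing term in the state equation. The costs are coercive but need not be convex or differentiable. Either the forcing acts in all directions, or it acts through a controllable pair while the running cost and the nonlinear part of the dynamics are bounded in the state. In each case, two problems with the same value function have the same state dimension, and their Hamiltonians are related by a linear change of variables and a canonical transformation that fixes the costate. The converse holds for aperiodic Hamiltonians and convex terminal costs.

Two uniqueness theorems follow. For linear dynamics, forcing in all directions and a running cost with a superquadratic state term, the value function determines the Hamiltonian and the whole terminal cost, up to a moving frame and an additive normalization. For time-invariant problems satisfying an observability condition, it determines the Hamiltonian up to an affine change of variables and a constant. In the controllable case, a scalar forcing term can suffice.

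## 1. INTRODUCTION

Given a parameter $\theta\in L^\infty([0,1],\mathbb R^k)$, consider the problem $\mathcal P$ of minimizing

$$J(x,u)=g(x(1))+\int_0^1L(t,x(t),u(t))\,dt \tag{1}$$

subject to

$$\dot x(t)=Ax(t)+f(t,x(t),u(t))+T\theta(t),\qquad u(t)\in U\quad\text{a.e.}, \tag{2}$$

$$x(0)=\alpha. \tag{3}$$

Here $x\in W^{1,p}([0,1],\mathbb R^n)$, $u\in L^p([0,1],\mathbb R^m)$, $1<p<\infty$, and $U$ is nonempty and closed. The matrices $A,T$ are constant; time-dependent linear terms may be included in $f$. The initial state $\alpha$ is fixed, and $V(\theta)$ denotes the infimum of (1). Put

$$F=Ax+f,\qquad h(t,x,y,u)=\langle y,F(t,x,u)\rangle-L(t,x,u),\qquad H(t,x,y)=\sup_{u\in U}h(t,x,y,u).$$

Knowing the Hamiltonian $H$ amounts to knowing, at each $(t,x)$, the closed convex envelope in $v$ of the least running cost of a velocity $v$. No convexification in $x$ is involved.

Sensitivity analysis passes from the data to $V$. For linear dynamics and smooth nonconvex costs, Toan and Kien [12] estimated the Fréchet subdifferential of $V$, and Toan [11] treated the Mordukhovich subdifferential. Under the assumptions of [11], if $L$ does not depend on $\theta$, a subgradient with respect to $\theta$ equals $-T^Ty$, where $y$ is the adjoint arc. Since $T^T$ is assumed injective there, $V$ reveals the whole adjoint arc, although it does not display the state. This raises the opposite question: *which problems have the same value function?*

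For convex data one can appeal to the duality theory of Rockafellar [9]; see also Epstein [4] for the recovery of convex technologies in economics. Convex conjugation of $V$, however, erases the nonconvexity in the state. Inverse optimal control, as in [8], starts from observed optimal trajectories and known dynamics. Esteve and Zuazua [5] study the recovery of the initial datum of a Hamilton–Jacobi equation whose Hamiltonian is known. The uniqueness theorems for minimal realizations [3, 6, 7, 10] concern input–output maps of linear or smooth systems. We know of no earlier answer for global minimum values of nonconvex problems, which may have neither solutions nor an adjoint equation.

We use the following assumptions.

**(H1)** The functions $f,L$ are measurable in $t$ and continuous in $(x,u)$, and $g$ is continuous and bounded below. For some $c>0$,

$$|f(t,x,u)|\le c(1+|x|+|u|),\qquad |f(t,x,u)-f(t,x',u)|\le c(1+|u|)|x-x'|,$$

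$$L(t,x,u)\ge c^{-1}|u|^p-c,\qquad L(t,0,u)\le c(1+|u|^p).$$

For each $r>0$ there is a bounded modulus of continuity $m_r$ such that

$$|L(t,x,u)-L(t,x',u)|\le m_r(|x-x'|)(1+|u|^p)\qquad (|x|,|x'|\le r).$$

**(H2)** Let $\psi(t,\xi)$ be the optimal cost on $[t,1]$ with $x(t)=\xi$ and $\theta=0$. For each $t<1$, $\psi(t,\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$.

**(H3a)** $\operatorname{rank}T=n$.

**(H3b)** $\operatorname{rank}[T,AT,\dots,A^{n-1}T]=n$, and $|f|\le c(1+|u|)$ and $L\le c(1+|u|^p)$ everywhere.

Under (H1), condition (H2) holds if either $g(x)$ or $\inf_{t,u}L(t,x,u)$ is superlinear in $x$. Indeed, a control of cost $O(|\xi|)$ has norm $O(|\xi|^{1/p})$. Gronwall's inequality then keeps $|x|$ above a fixed multiple of $|\xi|$ on $[t,1]$, which makes the cost superlinear.

Condition (H3a) is the rank condition of [11]. A known time-dependent $T$ satisfying that condition reduces to $T=I$ on taking $T\theta$ as the parameter. Condition (H3b) allows $k=1$ in any dimension.

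When comparing problems $\mathcal P_1,\mathcal P_2$, we assume only that they share $k$. A star denotes convex conjugation. If $n_1=n_2=n$, a *gauge* between them is a locally Lipschitz function $\phi:[0,1]\times\mathbb R^n\to\mathbb R$ such that

$$H_1\big(t,x+\nabla_y\phi(t,y),y\big)=H_2(t,x,y)+\partial_t\phi(t,y)\quad\text{for a.e. }(t,y)\text{ and all }x, \tag{4}$$

$$\phi(0,y)=\langle y,\alpha_1-\alpha_2\rangle,\qquad g_2^*(-y)=g_1^*(-y)+\phi(1,y)\quad\text{for all }y. \tag{5}$$

We call $H$ *aperiodic* if, for a.e. $t$, the function $H(t,\cdot+d,y)-H(t,\cdot,y)$ is nonconstant for all $y$ and all $d\ne0$.

Our main result is the following.

**Theorem 1.1.** *Let $\mathcal P_1,\mathcal P_2$ satisfy (H1) and (H2), and let both satisfy (H3a) or both satisfy (H3b). If $V_1=V_2$, then $n_1=n_2$ and, after an invertible linear change of the state variable of $\mathcal P_2$:*

(i) *$T_1=T_2$, and under (H3b) also $A_1=A_2$;*

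(ii) *there is a gauge between the two problems.*

*Conversely, (i) and (ii) imply $V_1=V_2$ if $H_1$ is aperiodic and $g_1,g_2$ are convex.*

The proof also reconstructs $H$, up to a gauge, by the explicit formula (12). For the state equation of [11] and a superquadratic state cost, the answer requires no convexity at all.

**Theorem 1.2.** *Let $\mathcal P_1,\mathcal P_2$ satisfy (H1), (H2) and (H3a). Suppose that in $\mathcal P_1$ we have $F=A(t)x+B(t)u$, with bounded measurable matrices, and*

$$c^{-1}|u|^p-c\le L(t,x,u)-\ell(t,x)\le c(1+|u|^p), \tag{6}$$

*where $\ell(t,x)/|x|^2\to\infty$ as $|x|\to\infty$, uniformly in $t$. Then $V_1=V_2$ if and only if, after a change of variable $x\mapsto Px+d(t)$ in $\mathcal P_2$, with $P$ invertible and $d$ Lipschitz,*

$$T_1=T_2,\qquad \alpha_1=\alpha_2,\qquad H_1=H_2+\kappa(t)\ \text{ for a.e. }t,\qquad g_1=g_2+\int_0^1\kappa\,dt$$

*for some $\kappa\in L^\infty(0,1)$.*

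Both the conclusion about $H$ and the one about $g$ can fail at quadratic growth (Examples 2.1 and 3.1).

For time-invariant problems we use an observability condition.

**(H4)** There are $\rho>0$ and a subspace $N$, containing no nonzero $A$-invariant subspace, such that for a.e. $y$ and all $|d|<\rho$ the function
$$x\mapsto H(x+d,y)-H(x,y)-\langle y,Ad\rangle$$
vanishes identically if $d\in N$ and is nonconstant if $d\notin N$.

Aperiodicity implies (H4) with $N=\{0\}$. The next result is an analogue, for value functions, of Kalman's state space isomorphism theorem [6].

**Theorem 1.3.** *Let $\mathcal P_1,\mathcal P_2$ be time-invariant and satisfy (H1), (H2) and the same one of (H3a), (H3b). Let $\mathcal P_1$ satisfy (H4). Suppose that, for some $\delta\in(0,1]$, $V_1(\theta)=V_2(\theta)$ for all $\theta$ supported in $[0,\delta]$. Then $n_1=n_2$ and, after an invertible affine change of the state variable of $\mathcal P_2$,*

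$$T_1=T_2,\qquad\alpha_1=\alpha_2,\qquad H_1=H_2+\kappa$$

*for a constant $\kappa$. If $\delta=1$, then also $g_1^{**}=g_2^{**}+\kappa$.*

For convex problems, the form of (4) is suggested by adding a total derivative to the dual Lagrangian of [9]. Symplectic invariance of minimizing objects is known for smooth Tonelli Hamiltonians [2]. Approximating jumps by large inputs, and comparing two systems through the reachable set of their product, are standard devices of control theory.

Section 2 proves gauge invariance by a minimax argument. Section 3 extracts a gauge from the response to two jumps of the state and proves the three theorems.

## 2. THE OPTIMAL CONTROL PROBLEM AS A MINIMAX PROBLEM

Fix $u_0\in U$, let $1/p+1/q=1$, and let $C$ denote constants that may change from line to line. We use two standard consequences of (H1).

**(E1)** For fixed $\theta$, the Gronwall and Hölder inequalities give $\max_{[0,t]}|x|\le C(1+\|u\|_{L^p(0,t)})$. For controls in a bounded subset of $L^p$, the trajectories are bounded in $W^{1,p}$, hence uniformly $1/q$-Hölder. They are Lipschitz functions of the initial point, and they move by $O(\varepsilon^{1/q})$ if the control is replaced by $u_0$ on a set of measure $\varepsilon$.

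**(E2)** For $(x,y)$ in a bounded set, the supremum defining $H$ is attained in a bounded subset of $U$ independent of $t$. Thus $H$ is bounded and uniformly continuous in $(x,y)$ on bounded sets, uniformly in $t$. Along bounded measurable $(x(t),y(t))$ there is a bounded measurable maximizer.

Call a gauge *regular* if, for a.e. $t$, the functions $\nabla_y\phi(t,\cdot)$ and $\partial_t\phi(t,\cdot)$ agree a.e. with continuous functions $D(t,\cdot)$ and $G(t,\cdot)$. In this case,

$$H_1(t,x+D(t,y),y)=H_2(t,x,y)+G(t,y)\quad\text{for a.e. }t\text{ and all }x,y. \tag{7}$$

**Theorem 2.1.** *Let $\mathcal P_1,\mathcal P_2$ satisfy (H1), let $T_1=T_2$, and let $\phi$ be a regular gauge between them. Suppose either that $g_1,g_2$ are convex, or that $g_1-g_2$ and $\phi(1,\cdot)$ equal the same constant. Then $V_1=V_2$.*

We need two classical results [1, Chapter 6]. Let $Y$ be a compact convex subset of a Banach space.

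*Minimax theorem.* If $X$ is convex and $\beta:X\times Y\to\mathbb R$ is convex in the first variable, and concave and continuous in the second, then $\sup_Y\inf_X\beta=\inf_X\sup_Y\beta$.

*Ky Fan's inequality.* If $\beta:Y\times Y\to\mathbb R$ is continuous in the first variable and quasiconcave in the second, then some $\bar y\in Y$ satisfies $\sup_y\beta(\bar y,y)\le\sup_y\beta(y,y)$.

Fix $\theta$ and put $Z=C([0,1],\mathbb R^n)$. For $z\in Z$ and absolutely continuous $y$, define

$$\mathcal A(z,y)=-\int_0^1\big[\langle z,\dot y\rangle+H(t,z,y)+\langle y,T\theta\rangle\big]dt-\langle y(0),\alpha\rangle-g^*(-y(1)).$$

This function takes values in $[-\infty,\infty)$ and is concave in $y$. The sets

$$Y_R=\{y\in W^{1,p}:\ |y(1)|\le R,\ \|\dot y\|_p\le R\}$$

are convex and compact in $Z$.

**Lemma 2.2.** *Assume (H1) and let $g$ be convex. Then:*

(a) *$\mathcal A(x,y)\le J(x,u)$ for every admissible pair $(x,u)$ and every absolutely continuous $y$;*

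(b) *$V(\theta)=\lim_{R\to\infty}\inf_{z\in Z}\sup_{y\in Y_R}\mathcal A(z,y)$.*

*Proof.* Assertion (a) follows from $H\ge h$, integration by parts and Fenchel's inequality.

For (b), fix $z$ and put

$$\zeta_u(t)=\alpha+\int_0^t[F(s,z,u)+T\theta]\,ds,\qquad I_u=\int_0^1L(t,z,u)\,dt.$$

By (E2) and integration by parts,

$$\mathcal A(z,y)=\inf_{u,\ \xi\in\mathbb R^n}\Big\{I_u+g(\xi)+\int_0^1\langle\dot y,\zeta_u-z\rangle dt+\langle y(1),\xi-\zeta_u(1)\rangle\Big\}.$$

Rapid switching among finitely many controls shows that the set of pairs $(\zeta_u,I_u)$ is dense in its convex hull in $Z\times\mathbb R$. The expression in braces is convex and continuous in $(\zeta_u,I_u,\xi)$. It is affine and continuous in $y\in Y_R$, because uniform convergence in $Y_R$ implies weak convergence of the derivatives in $L^p$. The minimax theorem therefore gives

$$\sup_{Y_R}\mathcal A(z,\cdot)=\inf_{u,\xi}\big\{I_u+g(\xi)+R\|\zeta_u-z\|_q+R|\xi-\zeta_u(1)|\big\}. \tag{8}$$

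The limit $\lambda$ in (b) exists by monotonicity, and $\lambda\le V(\theta)$ by (a). It is finite by (8). Choose $(z_R,u_R,\xi_R)$ for which the expression in braces in (8) is at most $\lambda+1/R$, and let $\zeta_R$ be the corresponding arc. Then $u_R$ is bounded in $L^p$, and

$$\|\zeta_R-z_R\|_q+|\xi_R-\zeta_R(1)|\to0.$$

The trajectory $x_R$ of $u_R$ satisfies

$$|\zeta_R(t)-x_R(t)|\le C\|\zeta_R-z_R\|_q+C\int_0^t(1+|u_R|)|\zeta_R-x_R|\,ds.$$

Hence $\|\zeta_R-x_R\|_\infty\to0$. There are thus sets $E_R$, of measure tending to zero, outside which $z_R-x_R\to0$ uniformly.

Replace $u_R$ by $u_0$ on $E_R$, and let $(x_R',u_R')$ be the resulting admissible pair. By (E1), $\|x'_R-x_R\|_\infty\to0$. Outside $E_R$ we use the modulus in (H1). On $E_R$ we use $L(t,x'_R,u_0)\le C$ and $L(t,z_R,u_R)\ge-c$. Together these give

$$V(\theta)\le J(x'_R,u'_R)\le\int_0^1L(t,z_R,u_R)\,dt+g(\xi_R)+o(1)\le\lambda+o(1).\qquad∎$$

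*Proof of Theorem 2.1.* Suppose first that $g_1,g_2$ are convex. Fix an admissible pair $(x,u)$ for $\mathcal P_2$ and a set $Y_R$ for $\mathcal P_1$. Let $\phi_\varepsilon,D_\varepsilon,G_\varepsilon$ be the mollifications in $y$ of $\phi,\nabla_y\phi,\partial_t\phi$. Then $D_\varepsilon=\nabla_y\phi_\varepsilon$ is continuous in $(t,y)$, and $G_\varepsilon$ is locally Lipschitz in $y$, uniformly in $t$. Hence, for $y\in Y_R$,

$$\frac d{dt}\phi_\varepsilon(t,y(t))=G_\varepsilon(t,y(t))+\langle D_\varepsilon(t,y(t)),\dot y(t)\rangle\quad\text{a.e.}$$

By regularity, (7) and dominated convergence, for every $r$,

$$\int_0^1\sup_{|\xi|,|\eta|\le r}\big|H_1(t,\xi+D_\varepsilon(t,\eta),\eta)-H_2(t,\xi,\eta)-G_\varepsilon(t,\eta)\big|\,dt\to0.$$

Put $z_y(t)=x(t)+D_\varepsilon(t,y(t))$. The last two formulas, (5) and Lemma 2.2(a) yield

$$\mathcal A_1(z_y,y)\le\mathcal A_2(x,y)+o(1)\le J_2(x,u)+o(1)$$

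as $\varepsilon\to0$, uniformly in $y\in Y_R$.

The function $\beta(y,y')=\exp\mathcal A_1(z_y,y')$, with $\exp(-\infty)=0$, is continuous in $y$ and quasiconcave in $y'$. Ky Fan's inequality gives $\bar y\in Y_R$ with

$$\sup_{y'\in Y_R}\mathcal A_1(z_{\bar y},y')\le J_2(x,u)+o(1).$$

Letting $\varepsilon\to0$, we get $\inf_Z\sup_{Y_R}\mathcal A_1\le J_2(x,u)$. Lemma 2.2(b) now gives $V_1(\theta)\le V_2(\theta)$. The reverse inequality follows by exchanging the problems and using $-\phi$.

Suppose next that $g_1-g_2=\phi(1,\cdot)=\kappa$. For every finite convex $\gamma\ge g_2$, the first case applies to the terminal costs $\gamma+\kappa$ and $\gamma$. The pointwise infimum of these functions $\gamma$ is $g_2$. To see this at a point $\xi$, take $\gamma=g_2(\xi)+\varepsilon+\chi(|\cdot-\xi|)$, where $\chi$ is convex, vanishes at zero and increases fast enough. Taking the infimum over $\gamma$ gives $V_1=V_2$. ∎

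Gauges can be nontrivial even when the dynamics and the terminal cost are known.

**Example 2.1.** Consider the scalar equation $\dot x=u+\theta$, with $x(0)=0$, $U=\mathbb R$, $p=2$ and $g(x)=x^2$. Put $\ell(x)=x^2+3\cos x$, $s(t)=t(1-t)/4$ and

$$H_2=\tfrac12y^2-\ell(x),\qquad H_1=\tfrac12(1+\dot s)y^2-\ell(x-sy).$$

Since $\partial_y^2H_1\ge\frac12$, both are Hamiltonians of the costs $L_i=\sup_y(uy-H_i)$. These satisfy (H1) and (H2), since $L_i\ge\max\{\ell(x),\frac25u^2-3\}$, $L_i(t,0,u)\le C(1+u^2)$ and $|\partial_xL_i|\le C(1+|x|+|u|)$.

The function $\phi=\frac12s(t)y^2$ is a regular gauge, so $V_1=V_2$. However, $\partial_x\partial_yH_2=0$ and $\partial_x\partial_yH_1\not\equiv0$. Thus the problems are not related as in Theorem 1.2.

## 3. PROOFS OF THE MAIN RESULTS

For $0\le\tau<\sigma\le1$, let $V[\tau,a;\sigma,b]$ be the optimal value when $\theta=0$ and the state is made to jump by $a$ at time $\tau$ and by $b$ at time $\sigma$. A jump at $0$ occurs after (3) is imposed, and a jump at $1$ occurs before $g$ is evaluated. Put $\tilde A=0$ when working under (H3a), and $\tilde A=A$ when working under (H3b).

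**Lemma 3.1.** *Assume (H1) and either (H3a) or (H3b). Let $I_\varepsilon\ni\tau$ and $I'_\varepsilon\ni\sigma$ be disjoint closed subintervals of $[0,1]$ of length $\varepsilon$. Suppose that $\theta_\varepsilon$ vanishes outside them and steers*

$$\dot\omega=\tilde A\omega+T\theta_\varepsilon$$

*from $0$ to $a$ across $I_\varepsilon$, and from $0$ to $b$ across $I'_\varepsilon$. Under (H3a), let $\theta_\varepsilon$ be constant on each interval. Then $V(\theta_\varepsilon)\to V[\tau,a;\sigma,b]$ as $\varepsilon\to0$.*

*Proof.* Put $E_\varepsilon=I_\varepsilon\cup I'_\varepsilon$, and consider controls in a bounded subset of $L^p$. If $x$ solves (2) with parameter $\theta_\varepsilon$, then on either interval $z=x-\omega$ satisfies

$$\dot z=Az+(A-\tilde A)\omega+f(t,z+\omega,u).$$

Under (H3a), $\omega$ is bounded independently of $\varepsilon$. Under (H3b), $A-\tilde A=0$ and $|f|\le c(1+|u|)$. In both cases $|\dot z|\le C(1+|z|+|u|)$. The increments of $x$ across the two intervals are therefore $a+O(\varepsilon^{1/q})$ and $b+O(\varepsilon^{1/q})$. The same holds for trajectories with jumps.

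Take one trajectory of each kind, with controls that agree outside $E_\varepsilon$. By (E1), they differ by $O(\varepsilon^{1/q})$ outside $E_\varepsilon$ and at the final time. Their terminal costs, and their running costs outside $E_\varepsilon$, thus differ by $o(1)$ uniformly. For either kind of trajectory, the cost incurred on $E_\varepsilon$ is at least $-2c\varepsilon$, and it is at most $C\varepsilon$ if $u=u_0$ there.

Testing with $u\equiv u_0$ bounds both optimal values from above. Nearly optimal controls are therefore bounded in $L^p$, uniformly in $\varepsilon$. Take such a control for either problem, replace it by $u_0$ on $E_\varepsilon$, and use it in the other problem. This gives both inequalities. ∎

For trajectories of (2)–(3) with $\theta=0$, define

$$\Phi(t,y)=\sup_u\Big\{\langle y,x(t)\rangle-\int_0^tL(s,x,u)\,ds\Big\}.$$

For $t>\tau$, define $\Phi^{\tau,a}(t,y)$ in the same way, using trajectories that jump by $a$ at time $\tau$. In particular, $\Phi^{\tau,0}=\Phi$.

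**Lemma 3.2.** *Assume (H1). Then $\Phi$ is locally Lipschitz on $[0,1]\times\mathbb R^n$. Suppose that $\tau<1$ and that $X=\nabla_y\Phi(\tau,y)$ exists. Then $|X-\alpha|\le C\tau^{1/q}$, with $C$ uniform for bounded $y$. Moreover, for every $a$, as $\sigma\downarrow\tau$,*

$$\Phi^{\tau,a}(\sigma,y)=\Phi(\tau,y)+\langle y,a\rangle+\int_\tau^\sigma H(t,X+a,y)\,dt+o(\sigma-\tau). \tag{9}$$

*Proof.* For bounded $y$ and $a$, the suprema can be restricted to a bounded subset of $L^p$, by (E1) and $p>1$. Hence $\Phi$ is locally bounded. Being convex in $y$, it is locally Lipschitz in $y$, uniformly in $t$.

The expression being maximized has time derivative $h(t,x,y,u)$. Along the relevant trajectories, this is at most $C$ for every control and at least $-C$ for $u=u_0$. Truncating a control, or extending it by $u_0$, proves the Lipschitz bound in $t$.

For a control $u$, let $\xi$ be its state at time $\tau$ before the jump, and put

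$$\Delta(u)=\Phi(\tau,y)-\langle y,\xi\rangle+\int_0^\tau L\,dt\ge0.$$

For all $y'$,

$$\Phi(\tau,y')\ge\Phi(\tau,y)+\langle y'-y,\xi\rangle-\Delta(u).$$

Differentiability at $y$ therefore implies that $\xi\to X$ as $\Delta(u)\to0$. Together with (E1), this gives the bound on $X-\alpha$.

By definition,

$$\Phi^{\tau,a}(\sigma,y)-\Phi(\tau,y)-\langle y,a\rangle=\sup_u\Big\{-\Delta(u)+\int_\tau^\sigma h(t,x,y,u)\,dt\Big\}. \tag{10}$$

For the lower bound in (9), choose $u$ on $[0,\tau]$ with $\Delta(u)\le(\sigma-\tau)^2$. Continue it by a bounded measurable maximizer of $h(t,X+a,y,\cdot)$. Then $x(t)\to X+a$ uniformly on $(\tau,\sigma]$, and the lower bound follows.

For the upper bound, take a control that is optimal in (10) to within $(\sigma-\tau)^2$. These controls are bounded in $L^p(0,\sigma)$, so the integral in (10) is at most $C(\sigma-\tau)$. The lower bound then forces $\Delta(u)=O(\sigma-\tau)$. By (E1), again $x(t)\to X+a$ uniformly on $(\tau,\sigma]$. Now use $\Delta\ge0$, $h\le H$ and (E2). ∎

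The key step is a Legendre transform in the second jump, which separates the past from the future. Put

$$M(\tau,a;\sigma,y)=\sup_b\{-\langle y,b\rangle-V[\tau,a;\sigma,b]\},\qquad \Psi(\sigma,y)=\sup_\xi\{-\langle y,\xi\rangle-\psi(\sigma,\xi)\}.$$

If $x(\sigma)$ denotes the state just before the second jump, then

$$V[\tau,a;\sigma,b]=\inf_u\Big\{\int_0^\sigma L\,dt+\psi(\sigma,x(\sigma)+b)\Big\}.$$

Substituting $\xi=x(\sigma)+b$ gives, with no convexity assumption,

$$M(\tau,a;\sigma,y)=\Phi^{\tau,a}(\sigma,y)+\Psi(\sigma,y). \tag{11}$$

Here $\Psi(1,y)=g^*(-y)$, and under (H2) $\Psi(\sigma,y)$ is finite for $\sigma<1$.

By (E2), almost every $\tau$ is a Lebesgue point of $H(\cdot,x,y)$ for all $(x,y)$ simultaneously. Hence (9) and (11) give, for a.e. $(\tau,y)$ and all $a$,

$$H\big(\tau,a+\nabla_y\Phi(\tau,y),y\big)-\partial_t\Phi(\tau,y)=\lim_{\sigma\downarrow\tau}\frac{M(\tau,a;\sigma,y)-M(\tau,0;\sigma,y)-\langle y,a\rangle}{\sigma-\tau}. \tag{12}$$

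By Lemma 3.1, the right side is computed from $V$ and $(\tilde A,T)$ alone.

*Proof of Theorem 1.1.* Suppose that $V_1=V_2$. Let $\mathcal R\subset\mathbb R^{n_1}\times\mathbb R^{n_2}$ be the reachable subspace of the joint system

$$\dot\omega_i=\tilde A_i\omega_i+T_i\theta,\qquad i=1,2.$$

Every point of $\mathcal R$ can be reached from zero in any positive time by a bounded input, which can be taken constant under (H3a). By the rank conditions, $\mathcal R$ projects onto both factors. Lemma 3.1 gives

$$V_1[\tau,a_1;\sigma,b_1]=V_2[\tau,a_2;\sigma,b_2]\quad\text{for }(a_1,a_2),(b_1,b_2)\in\mathcal R.$$

If $(a,0)\in\mathcal R$, a single jump at time zero yields $\psi_1(0,\alpha_1+sa)=\psi_2(0,\alpha_2)$ for all real $s$. By (H2), $a=0$. The same holds with the factors exchanged. Hence $\mathcal R$ is the graph of a linear isomorphism $P$.

The subspace $\mathcal R$ contains all pairs $(T_1v,T_2v)$ and is invariant under $\tilde A_1\oplus\tilde A_2$. Thus $T_2=PT_1$ and $\tilde A_2P=P\tilde A_1$. Change variables so that $P=I$. This proves (i) and gives $M_1=M_2$.

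Put $\phi=\Phi_1-\Phi_2$, which is locally Lipschitz. The first condition in (5) is immediate. The second follows from (11) with $a=0$ and $\sigma=1$. For $\sigma<1$, applying (11) with a general $a$ and with $a=0$ gives

$$\Phi_1^{\tau,a}(\sigma,y)-\Phi_2^{\tau,a}(\sigma,y)=\Psi_2(\sigma,y)-\Psi_1(\sigma,y)=\phi(\sigma,y).$$

For a.e. $(\tau,y)$, both functions $\Phi_i$ are differentiable and $\tau$ is a common Lebesgue point as above. With $X_i=\nabla_y\Phi_i(\tau,y)$, formula (9) gives

$$H_1(\tau,X_1+a,y)-H_2(\tau,X_2+a,y)=\partial_t\phi(\tau,y)\quad\text{for all }a.$$

Since $X_1-X_2=\nabla_y\phi(\tau,y)$, this is (4).

For the converse, by Theorem 2.1 it suffices to show that every gauge is regular when $H_1$ is aperiodic. For a.e. $t$, consider the closed set

$$\{(y,d,\gamma):\ H_1(t,\cdot+d,y)=H_2(t,\cdot,y)+\gamma\}.$$

Aperiodicity allows at most one pair $(d,\gamma)$ over each $y$. By (4), such a pair exists over almost every $y$, with locally uniform bounds. Taking limits, it exists over every $y$. The set is therefore the closed graph of a locally bounded map, and this map is continuous. ∎

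*Proof of Theorem 1.2.* Changes of the state variable preserve $V$. Sufficiency thus follows from Theorem 2.1 with $\phi(t,y)=\int_0^t\kappa\,ds$.

Suppose now that $V_1=V_2$. Changing $\ell$ by a bounded function and enlarging $c$, we may assume that $\ell(t,x)=L_1(t,x,u_0)$. Given $\Lambda>0$, choose a minimizer $a(t)$ of $\ell(t,\cdot)-\Lambda|\cdot|^2$, and then a minimizer $a'(t)$ of $\ell(t,\cdot)+2\Lambda\langle a(t),\cdot\rangle$. Both can be chosen measurable, and superquadratic growth makes them bounded. Adding the two minimality inequalities gives

$$\ell(t,a+z)+\ell(t,a'+z)\ge\ell(t,a)+\ell(t,a')+\Lambda|z|^2\quad\text{for all }z. \tag{13}$$

*Step 1: the Hamiltonian.* By (6), for fixed $(t,y)$ the function

$$H_1(t,x,y)-\langle y,A(t)x\rangle+\ell(t,x)$$

is bounded in $x$. Thus $-H_1$ is superlinear in $x$, and $H_1$ is aperiodic. The gauge given by Theorem 1.1 is therefore regular.

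Fix $t$ for which (7) holds. Let $y_0=(y_++y_-)/2$ and $e_\pm=D(t,y_\pm)-D(t,y_0)$. Apply the midpoint convexity of $H_2(t,x,\cdot)$ in (7). The terms $\langle y,A(t)x\rangle$ cancel, leaving

$$\ell(t,x+e_+)+\ell(t,x+e_-)-2\ell(t,x)\le C\quad\text{for all }x.$$

Add this inequality at $x=a(t)$ and at $x=a'(t)$. By (13), $\Lambda(|e_+|^2+|e_-|^2)\le2C$ for every $\Lambda$, so $e_\pm=0$.

It follows that $\phi(t,\cdot)$ is affine for almost every $t$, and by continuity for every $t$. Write $\phi(t,y)=\langle y,d(t)\rangle+\int_0^t\kappa\,ds$, where $d$ is Lipschitz and $\kappa$ is bounded. After the change $x\mapsto x+d(t)$ in $\mathcal P_2$, we have $\alpha_1=\alpha_2$ and $H_1=H_2+\kappa$.

*Step 2: the terminal cost.* Put $\tilde g=g_2+\int_0^1\kappa\,dt$. By Theorem 2.1, problem $\mathcal P_1$ with terminal cost $\tilde g$ has value function $V_2=V_1$. We show that $g_1(\xi)=\tilde g(\xi)$ for an arbitrary $\xi$.

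Fix $\Lambda$. Let $w_j$ equal $a(t)$ and $a'(t)$ alternately on consecutive intervals of length $1/j$. Choose uniformly bounded Lipschitz arcs $\bar x_j$ from $\alpha_1$ to $\xi$ with $\|\bar x_j-w_j\|_1\to0$. Then

$$\int_0^1\ell(t,\bar x_j+e)\,dt\to\frac12\int_0^1[\ell(t,a+e)+\ell(t,a'+e)]\,dt \tag{14}$$

for each $e\in Z$. By the modulus in (H1), the convergence is uniform on compact subsets of $Z$.

By (H3a), there is $\theta_j$ for which $\bar x_j$ is the trajectory of the constant control $u_0$. Let $u_j$ be $1/j$-optimal for the parameter $\theta_j$ and the terminal cost $\tilde g$. Its trajectory is $\bar x_j+e_j$, where

$$\dot e_j=A(t)e_j+B(t)(u_j-u_0),\qquad e_j(0)=0.$$

Hence $\|e_j\|_{W^{1,p}}\le C(1+\|u_j\|_p)$, with $C$ independent of $\Lambda$ and $j$.

For fixed $\Lambda$, comparison with $u_0$ bounds $\|u_j\|_p$, so the $e_j$ lie in a compact subset of $Z$. By (13) and (14),

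$$\int_0^1[\ell(t,\bar x_j+e_j)-\ell(t,\bar x_j)]\,dt\ge\frac\Lambda2\|e_j\|_2^2-o(1).$$

Comparing with $u_0$ once more and using (6), we obtain, for large $j$,

$$\frac\Lambda2\|e_j\|_2^2+c^{-1}\|u_j\|_p^p\le c+\tilde g(\xi)-\inf\tilde g+1.$$

The right side is independent of $\Lambda$. Let $\Lambda\to\infty$, with $j=j(\Lambda)\to\infty$ sufficiently fast. The arcs $e_j$ stay bounded in $W^{1,p}$ and tend to zero in $L^2$, hence uniformly. Using $u_j$ with the terminal cost $g_1$ gives

$$0=V_1(\theta_j)-V_2(\theta_j)\le(g_1-\tilde g)(\xi+e_j(1))+1/j.$$

Thus $g_1(\xi)\ge\tilde g(\xi)$. Exchanging the two terminal costs proves equality. ∎

*Proof of Theorem 1.3.* Apply the proof of Theorem 1.1 using only jumps at times less than $\delta$. It identifies the state spaces and gives $T_1=T_2$. After a translation in $\mathcal P_2$, we also have $\alpha_1=\alpha_2$. Then $\phi=\Phi_1-\Phi_2$ satisfies $\phi(0,\cdot)=0$, and (4) holds for $t<\delta$. By Lemma 3.2, $|\nabla_y\phi(t,y)|\to0$ as $t\to0$, uniformly for bounded $y$ outside a null set of points $(t,y)$.

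Letting $t\to0$ in (4) shows, first for a.e. $y$ and then by continuity for all $y$, that

$$H_1(x,y)-H_2(x,y)=\Gamma(y)$$

is independent of $x$. As a difference of finite convex functions, $\Gamma$ is locally Lipschitz. Equation (4) becomes

$$H_1(x+\nabla_y\phi,y)-H_1(x,y)=\partial_t\phi-\Gamma(y).$$

Write $A=A_1$. On any fixed ball of costates, and for small $t$, (H4) gives

$$\nabla_y\phi\in N,\qquad\partial_t\phi=\Gamma(y)+\langle A^Ty,\nabla_y\phi\rangle\quad\text{a.e.}$$

The locally Lipschitz function $\phi(t,e^{-tA^T}y)$ thus has time derivative $\Gamma(e^{-tA^T}y)$ almost everywhere. By Fubini's theorem and continuity,

$$\phi(t,y)=\int_0^t\Gamma(e^{sA^T}y)\,ds$$

for $y$ in any fixed ball and all sufficiently small $t$.

On that ball, $\phi(t,\cdot)$ is constant along segments parallel to $N^\perp$. Differentiating in $t$ shows that the same is true of $y\mapsto\Gamma(e^{tA^T}y)$. At every point $y_0$ where $\Gamma$ is differentiable, we conclude that $e^{tA}\nabla\Gamma(y_0)\in N$ for all small $t>0$. Hence the $A$-invariant subspace generated by $\nabla\Gamma(y_0)$ lies in $N$, and $\nabla\Gamma(y_0)=0$. Therefore $\Gamma$ is a constant $\kappa$.

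Finally, let $\delta=1$. By Theorem 2.1 with $\phi=\kappa t$, problem $\mathcal P_1$ has the same value function for the terminal costs $g_1$ and $g_2+\kappa$. These two problems have the same $\Phi$. Lemma 3.1 and (11) at $\sigma=1$ give $g_1^*=(g_2+\kappa)^*$, as required. ∎

We close with three examples concerning the assumptions.

**Example 3.1.** At quadratic growth, part of a nonconvex terminal cost can be invisible. Take $\dot x=u+\theta$, $U=\mathbb R$, $L=x^2+u^2$ and

$$g(x)=x^2+\lambda\max\{1-x^2,0\},\qquad\lambda\ge3.$$

Then $V$ does not depend on $\lambda$. Indeed, add a constant $s$ to a control. While the endpoint lies in $[-1,1]$, the cost is a quadratic polynomial in $s$ with leading coefficient $\frac43+1-\lambda<0$. The endpoint can therefore be moved to $1$ or $-1$ without increasing the cost.

**Example 3.2.** The bound on $L$ in (H3b) cannot be omitted. Take $\dot x_1=x_2$, $\dot x_2=u+\theta$, $x(0)=0$, and

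$$L_1=|x|^2+u^2,\quad g_1=|x|^2,\qquad L_2=L_1+x_1x_2,\quad g_2=g_1-\tfrac12x_1^2.$$

The two costs agree on every trajectory, and all other hypotheses of Theorem 1.3 hold. The only affine map preserving $(A,T,\alpha)$ is the identity, but $H_1-H_2=x_1x_2$ is not constant.

**Example 3.3.** Let $\dot x=Ax+Bu+T\theta$ and $L=\ell(x)+r(u)$, and assume (H1), (H2) and either (H3a) or (H3b). Then (H4) holds exactly when there is no nonzero $A$-invariant subspace along whose translates $\ell$ is constant. Indeed, since $\ell$ is bounded below, $\ell(\cdot+d)-\ell$ can be constant only if it vanishes. Such vectors $d$ form a closed subgroup of $\mathbb R^n$, which agrees near zero with a subspace $N$.

For these problems, (H4) is also necessary for the conclusion of Theorem 1.3. If such an invariant subspace contains $e\neq0$, add $e$ to the dynamics and replace $g$ by $g(\cdot-\int_0^1\exp(sA)e\,ds)$. This preserves $V$, $A$, $T$ and $\alpha$, but adds $\langle y,e\rangle$ to $H$.

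For a case where the theorem applies, take

$$\dot x_1=x_2,\quad\dots,\quad\dot x_n=u+\theta,\qquad L=\ell_0(x_1)+u^2,\qquad g=|x|^2,$$

with $\ell_0$ bounded, continuous and nonconstant. Among all time-invariant problems satisfying (H1), (H2) and (H3b), the optimal values for scalar forcing on an arbitrarily short initial interval determine $n$ and the Hamiltonian, up to an affine change of the state and an additive constant.
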